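# Joins of Bornologies and the Basic Theorems for Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the fuzzy sum rules, the multidirectional mean value inequality and the extremal principle hold in all finite powers of a Banach space for each of several bornologies. Do they hold for the join of these bornologies? For viscosity subdifferentials and countably many bornologies, we prove that they do in every weakly compactly generated space. This follows from a renorming theorem: if the dual space has a weak* locally uniformly rotund dual norm, then countably many Lipschitz bump functions, each smooth for its own bornology, can be replaced by one norm that is smooth for all of them. For canonical subdifferentials the answer is positive in any Banach space when there are finitely many bornologies and each admits a Lipschitz smooth bump. In general it is negative. On $C[0,1]$, every nonempty hereditary family of subsets of $\mathbb N$ is the pattern of those joins of a suitable sequence of bornologies for which the theorems survive.

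**Keywords:** Bornologies, viscosity and canonical subdifferentials, fuzzy sum rules, extremal principles, bump functions, renorming.

**AMS (2020) subject classification:** Primary 49J52; Secondary 46B03, 46B20.

## 1 Introduction

Every bornology on a Banach space gives rise to a subdifferential. Enlarging the bornology makes subderivatives more informative and harder to find. Zhu [17] showed that five starting points for the calculus of viscosity subdifferentials are equivalent once they are required in all finite powers of the space, and that a Lipschitz smooth bump function is sufficient for them. For the Fréchet subdifferential defined by difference quotients they characterize Asplund spaces [6, 15, 17]. In other spaces one must use a smaller bornology, and the available choices are not linearly ordered. This suggests a question that we have not found in the literature. *If the calculus holds for two bornologies separately, does it hold for both at once?*

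The answer depends on how the subdifferential is defined. For viscosity subdifferentials on weakly compactly generated (WCG) spaces, any countable number of bornologies can be combined. For subdifferentials defined by difference quotients, two may already be too many on $C[0,1]$. In fact the only restriction there on which members of a sequence can be combined is that subfamilies of good families are good.

The positive result rests on a renorming theorem for arbitrary bornologies. Its Fréchet case is known from work of Moltó, Orihuela, Troyanski and Valdivia and of Raja (see [13, 16]). Borwein and Fitzpatrick [2] used dual rotundity for a bornological topology to renorm $L_1$. Our proof adapts Fosgerau's passage from a Gateaux smooth bump to a fragmentation of the dual [7] and uses the device of Deville's lemma [5, Lemma VII.1.1]. The point to overcome is that the bornological topology need not be metrizable. In the negative result, the idea of indexing a construction by a set of reals that avoids the atoms of certain measures comes from the examples of Kalenda [10] and of Moors and Somasundaram [14] on Gateaux differentiability in nonseparable spaces.

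Section 2 presents the results and their consequences, and Section 3 supplies the proofs.

## 2 The Main Results and their Consequences

### 2.1 The main results

The *join* $\bigvee_{n\in I}\beta_n$ of a nonempty family of bornologies consists of the finite unions of their members. A function is smooth for the join exactly when it is smooth for each $\beta_n$.

**Theorem 2.1** *Let $X$ be a WCG Banach space. If the bornologies $\beta_1,\beta_2,\dots$ on $X$ are compatible, then so is their join.*

**Theorem 2.2** *Let $\mathcal I$ be a nonempty family of subsets of $\mathbb N$ that contains all subsets of its members. There are bornologies $\beta_1,\beta_2,\dots$ on $X=C[0,1]$ such that, for every nonempty $I\subset\mathbb N$:*

*(i) if $I\in\mathcal I$, then $\bigvee_{n\in I}\beta_n$ is canonically compatible;*

*(ii) if $I\notin\mathcal I$, then each of the five basic theorems fails in $X$ itself for the canonical subdifferential of $\bigvee_{n\in I}\beta_n$.*

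The choice $\mathcal I=\{\emptyset,\{1\},\{2\}\}$ gives two canonically compatible bornologies that cannot be combined. The family of finite sets gives an increasing sequence of canonically compatible bornologies whose union is not canonically compatible.

We now explain the terms. As in [17], a bornology $\beta$ is an upward directed cover of $X$ by closed bounded symmetric sets that is stable under scalar multiples. For $p\in X^*$ and $B\in\beta$ put $\|p\|_B=\sup_{h\in B}|\langle p,h\rangle|$. These seminorms define the topology of $X^*_\beta$. A function is *$\beta$-differentiable* at a point if its difference quotients converge to a continuous linear functional uniformly on each $B\in\beta$. It is *$\beta$-smooth* if, in addition, its derivative is continuous into $X^*_\beta$. Norms are required to be smooth only off the origin. The space $X^N$ carries the Euclidean product norm and the bornology of the sets $B^N$, again denoted by $\beta$.

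**Definition 2.3** Let $f$ be lower semicontinuous (lsc) and finite at $x$. The *viscosity subdifferential* $D_\beta f(x)$ consists of the derivatives $\nabla g(x)$ of those functions $g$, Lipschitz and $\beta$-smooth near $x$, for which $f-g$ has a local minimum at $x$. The *canonical subdifferential* $\partial_\beta f(x)$ consists of all $x^*$ such that
$$\liminf_{t\downarrow0}\ \inf_{h\in B}\Big(\frac{f(x+th)-f(x)}t-\langle x^*,h\rangle\Big)\ge0\qquad\text{for all }B\in\beta .$$
Normals to a closed set $S$ are subderivatives of its indicator function $\delta_S$.

Clearly $D_\beta f\subset\partial_\beta f$. In the Fréchet case, $\partial_\beta$ is what [17] calls the limiting definition. For lsc functions $f_1,\dots,f_M$ put
$$\Lambda(f_1,\dots,f_M)=\lim_{\eta\downarrow0}\inf\Big\{\sum_m f_m(y_m):\operatorname{diam}(y_1,\dots,y_M)\le\eta\Big\}.$$

**Definition 2.4** The *five basic theorems* for a subdifferential $\partial$ on a Banach space $E$ are the following statements. All functions are lsc, and $\varepsilon>0$ is arbitrary.

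(a) *Lipschitz local sum rule.* If $\sum f_m$ has a finite local minimum at $x$ and all summands but one are Lipschitz near $x$, then there are $x_m^*\in\partial f_m(x_m)$ with $(x_m,f_m(x_m))$ within $\varepsilon$ of $(x,f_m(x))$ and $\|\sum x_m^*\|\le\varepsilon$.

(b) *Nonlocal sum rule.* If the $f_m$ are bounded below and $\Lambda=\Lambda(f_1,\dots,f_M)$ is finite, then there are $x_m^*\in\partial f_m(x_m)$ such that, with $d=\operatorname{diam}(x_1,\dots,x_M)$,
$$d<\varepsilon,\qquad d\max_m\|x_m^*\|<\varepsilon,\qquad \sum_m f_m(x_m)<\Lambda+\varepsilon,\qquad \Big\|\sum_m x_m^*\Big\|\le\varepsilon. \tag{1}$$

(c) *Multidirectional mean value inequality.* Let $Y$ be nonempty, closed and convex, and let $[x,Y]$ be the convex hull of $\{x\}\cup Y$. Let $f$ be finite at $x$ and bounded below on a uniform neighborhood of $[x,Y]$. If $r<\Lambda(f,\delta_Y)-f(x)$, then there are $z\in[x,Y]+\varepsilon B_E$ and $z^*\in\partial f(z)$ with $f(z)<\Lambda(f,\delta_{[x,Y]})+|r|+\varepsilon$ and $r<\langle z^*,y-x\rangle+\varepsilon\|y-x\|$ for all $y\in Y$.

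(d) *Local sum rule.* The conclusion of (a) holds whenever $\sum f_m(x)$ is finite and equals $\Lambda(f_1+\delta_U,\dots,f_M+\delta_U)$ for a closed ball $U$ centered at $x$.

(e) *Extremal principle.* Let $S_1,S_2$ be closed and $x\in S_1\cap S_2$. Suppose that arbitrarily small translates of $S_1$ miss $S_2$ in a fixed neighborhood of $x$. Then there is a unit functional $\xi$ such that $\xi$ and $-\xi$ are within $\varepsilon$ of normals to $S_1$ and $S_2$, respectively, at points within $\varepsilon$ of $x$.

**Definition 2.5** A bornology $\beta$ on $X$ is *compatible* if (a)–(e) hold for $D_\beta$ in every $X^N$. It is *canonically compatible* if they hold for $\partial_\beta$ in every $X^N$.

We use the following known fact [17, Section 2.2]: *if $X$ has a Lipschitz $\beta$-smooth bump function, then $\beta$ is compatible.*

### 2.2 A renorming theorem

For a convex function $F$ write
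$$Q_F(p,q)=\tfrac12F(p)+\tfrac12F(q)-F\big(\tfrac{p+q}2\big)\ge0 .$$
A dual norm is *$\beta$-LUR* if $Q_{\|\cdot\|^2}(p,p_k)\to0$ implies $p_k\to p$ in $X^*_\beta$. It is *weak\*-LUR* if the same condition implies weak* convergence. By Raja [16], an equivalent weak*-LUR dual norm exists exactly when the dual ball is a descriptive compact space.

**Theorem 2.6** *Let $\beta$ be the join of bornologies $\beta_1,\beta_2,\dots$ on a Banach space $X$. The following are equivalent:*

*(i) $X^*$ has an equivalent weak\*-LUR dual norm and, for each $n$, $X$ has a Lipschitz $\beta_n$-smooth bump function;*

*(ii) $X$ has an equivalent norm whose dual norm is $\beta$-LUR.*

*Every norm as in (ii) is $\beta$-smooth.*

In general, smooth bumps do not yield smooth norms [8]. In WCG spaces they do, for every bornology, and we obtain a converse to the sufficient condition of [17].

**Corollary 2.7** *For a bornology $\beta$ on a WCG space $X$ the following are equivalent: $\beta$ is compatible; $X$ has a Lipschitz $\beta$-smooth bump function; $X$ has an equivalent $\beta$-smooth norm; $X$ has an equivalent norm with $\beta$-LUR dual.*

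### 2.3 Arbitrary Banach spaces

We do not know whether Theorem 2.1 holds in every Banach space, even for two bornologies. Passing to a product space gives the following substitute. In particular, the failure for a pair of bornologies in Theorem 2.2 cannot occur when both have Lipschitz smooth bumps.

**Theorem 2.8** *Let $X$ be any Banach space. If $X$ has a Lipschitz $\beta_j$-smooth bump function for $j=1,\dots,n$, then $\beta_1\vee\dots\vee\beta_n$ is canonically compatible.*

### 2.4 There need not be a strongest bornology

Let $K=\{0,1\}^{\mathbb N}$. By Milutin's theorem [1], $C(K)$ is isomorphic to $C[0,1]$, so we may work in $C(K)$. For $a\in K$ let $U_n(a)$ be the cylinder of length $n$ containing $a$, and let $h_{a,n}$ be its characteristic function. Put $B_a=\{\pm h_{a,n}:n\ge1\}$.

For $A\subset K$, let $\beta_A$ consist of the finite unions of closed symmetric sets, each of which is compact or lies in $C+rB_a$ for some compact $C$, some $r>0$ and some $a\in A$. The join of the bornologies $\beta_{A_n}$ is $\beta_{\bigcup A_n}$.

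**Proposition 2.9** *The bornology $\beta_A$ on $C(K)$ is compatible if and only if $A$ is countable. If $A$ contains a Cantor set, then each of (a)–(e) fails in $C(K)$ for $\partial_{\beta_A}$.*

**Remark 2.10** This has three consequences on $C[0,1]$.

1. Theorem 2.1 fails for $\aleph_1$ bornologies.
2. Neither kind of compatibility has a strongest bornology, since one stronger than every $\beta_{\{a\}}$ is stronger than $\beta_K$.
3. Theorems 2.1 and 2.2 together give a bornology that is canonically compatible but not compatible. Thus the two definitions of the subdifferential can disagree about the validity of the whole calculus, even in a separable space.

## 3 Proofs

### 3.1 Decomposing the dual ball

**Lemma 3.1** *Suppose that the norm of $X^*$ is weak\*-LUR and that $X$ has a Lipschitz $\beta$-smooth bump function. Write $Q=Q_{\|\cdot\|^2}$. There is a countable family of pairs $(A,\delta)$, with $A\subset B_{X^*}$ and $\delta>0$, having the following property. For all $p\in B_{X^*}$, $B\in\beta$ and $\varepsilon>0$, some pair satisfies*
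$$p\in A\qquad\text{and}\qquad \|q-p\|_B\le\varepsilon\ \text{ whenever }q\in A,\ Q(p,q)<\delta. \tag{2}$$

*Proof.* After a translation, a dilation and composition with a smooth real function, the bump $b$ satisfies $0\le b\le1=b(0)$ and vanishes outside the open unit ball. Put $a_n=8^{1-n}$ and $r_n=2^{-n}$ for $n\ge0$, and well-order $D=2B_X$.

*1. A sequence attached to each functional.* For $p\in B_{X^*}$ we define points $x_n(p)\in D$, starting with $x_0(p)=0$, and functions
$$g_n^p(x)=-\sum_{k=0}^n a_k\,b\Big(\frac{x-x_k(p)}{r_k}\Big).$$
For $n\ge1$ let $c_n(p)=\inf_D(g^p_{n-1}-p)$. Let $l_n(p)$ be the least integer with $c_n(p)<l_n(p)a_n/2$, and let $x_n(p)$ be the first $x\in D$ satisfying
$$g^p_{n-1}(x)-\langle p,x\rangle<l_n(p)a_n/2. \tag{3}$$
Then
$$(g_{n-1}^p-p)(x_n(p))<c_n(p)+a_n/2. \tag{4}$$
Since the norm is weak*-LUR, there is a positive integer $j_n(p)$ such that (3), at $x=x_n(p)$, remains true when $\langle p,x\rangle$ is replaced by $\langle q,x\rangle$ for any $q$ with $Q(p,q)<1/j_n(p)$.

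For $n,j\in\mathbb N$ and $l\in\mathbb Z^n$ put
$$A(n,l,j)=\{p\in B_{X^*}: l_k(p)=l_k\text{ and }j_k(p)\le j\text{ for }1\le k\le n\}.$$
Our family consists of the pairs $(A(n,l,j),1/j)$. For each $n$ these sets cover $B_{X^*}$.

If $p,q\in A(n,l,j)$ and $Q(p,q)<1/j$, then $x_k(p)=x_k(q)$ for all $k\le n$. Indeed, suppose the earlier points agree, so that $g^p_{k-1}=g^q_{k-1}$. Then each of $x_k(p)$, $x_k(q)$ satisfies the inequality defining the other, and minimality in the well-ordering makes them equal.

It remains to show, for fixed $p$, that the sets
$$P_n=\{q\in B_{X^*}:x_k(q)=x_k(p)\text{ for }k\le n\},$$
which contain $p$, have diameters tending to zero in each seminorm $\|\cdot\|_B$. We drop $p$ from the notation.

*2. Convergence of the points.* We have $(g_0-p)(x_1)<-7$, whereas $g_0-p\ge-2$ on the part of $D$ outside the open unit ball. Hence $\|x_1\|<r_0$. For $n\ge1$, (4) gives $c_{n+1}<c_n-a_n/2$, and so $(g_n-p)(x_{n+1})<c_n$. At points of $D$ at distance at least $r_n$ from $x_n$ we have $g_n-p=g_{n-1}-p\ge c_n$. Thus $\|x_{n+1}-x_n\|<r_n$. It follows that $x_n\to\bar x$ with $\|\bar x\|<2$ and $\|x_n-\bar x\|\le2r_n$.

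*3. Shrinking.* Since $\sum a_k/r_k<\infty$, the function $g=\lim g_n$ is Lipschitz, with constant $L$ say, and $\beta$-differentiable. Also $g\le g_{n-1}\le g+2a_n$. For $q\in P_n$, inequality (4) applied to $q$ yields
$$(g-q)(\bar x)\le\inf_D(g-q)+\varepsilon_n,\qquad \varepsilon_n=3a_n+2(L+1)r_n .$$
Let $B\in\beta$, and take $t>0$ with $\bar x+tB\subset D$. Using the symmetry of $B$ we get
$$\sup_{q\in P_n}\|q-\nabla g(\bar x)\|_B\le\sup_{h\in B}\Big(\frac{g(\bar x+th)-g(\bar x)}t-\langle\nabla g(\bar x),h\rangle\Big)+\frac{\varepsilon_n}t .$$
Let $n\to\infty$ and then $t\downarrow0$. ∎

### 3.2 Proof of Theorem 2.6

Assume (ii). Let $x_k\to x\ne0$, and let $p_k$ and $p$ be norming functionals of $x_k$ and $x$. Then $\|p+p_k\|\to2$, so $p_k\to p$ in $X^*_\beta$. Thus the norming functional $p_x$ is unique and depends continuously on $x\neq 0$ in this topology. The inequalities
$$0\le\|x+th\|-\|x\|-t\langle p_x,h\rangle\le t\langle p_{x+th}-p_x,h\rangle \tag{5}$$
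show that the norm is $\beta$-smooth. Composing it with a smooth real function gives a Lipschitz bump. Since $\beta$ covers $X$, the dual norm is weak*-LUR. This proves (i).

Assume (i), and renorm so that the dual norm is weak*-LUR. Collect the pairs given by Lemma 3.1 for all the $\beta_n$. For such a pair $(A,\delta)$, rationals $0<\rho<r\le1$ with $r^2-\rho^2<\delta$, and a unit vector $v\in X$, put
$$S_v=\{q\in A:\|q\|\le r,\ \langle q,v\rangle>\rho\}.$$
Any two elements $q,q'$ of $S_v$ satisfy $Q(q,q')\le r^2-\rho^2<\delta$. Let $C_v$ be the weak* closed convex hull of $S_v$. For $m\in\mathbb N$ define
$$F_v(q)=\big(\langle q,v\rangle^+\big)^2+2^{-m}\operatorname{dist}(q,C_v)^2,\qquad \theta(q)=\sup\{F_v(q):S_v\neq\emptyset\},$$
omitting the cases where all $S_v$ are empty. This produces countably many convex weak* lsc functions $\theta_1,\theta_2,\dots$ with $0\le\theta_i(q)\le2(1+\|q\|)^2$. Set
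$$\Theta(q)=\|q\|^2+\sum_i2^{-i}\big(\theta_i(q)+\theta_i(-q)\big).$$
The function $\Theta$ is even, convex, weak* lsc and Lipschitz on bounded sets, and $\Theta(q)\ge\Theta(0)+\|q\|^2$. Therefore $\{\Theta\le\Theta(0)+1\}$ is contained in $B_{X^*}$ and is the unit ball of an equivalent dual norm $|\cdot|$.

To prove that $|\cdot|$ is $\beta$-LUR, it suffices by homogeneity to consider $|p|=1$ with $|p_k|\to1$ and $|p+p_k|\to2$. Then $Q_\Theta(p,p_k)\to0$, and hence $Q_{\theta_i}(p,p_k)\to0$ for every $i$.

Fix $B\in\beta_n$ and $\varepsilon>0$, and choose $(A,\delta)$ satisfying (2). Choose rationals $0<\rho<\|p\|\le r\le1$ with $r^2-\rho^2<\delta$, and then $m$ with $\|p\|^2-4\cdot2^{-m}>\rho^2$. Let $\theta$ be the corresponding function. Select $v_k$ such that $F_{v_k}>\theta-1/k$ at $(p+p_k)/2$. For a nonnegative convex function $u$ one has $Q_{u^2}(p,q)\ge\frac14(u(p)-u(q))^2$. Consequently
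$$Q_\theta(p,p_k)+\frac1k\ \ge\ \frac{\theta(p)-F_{v_k}(p)}2+2^{-m-2}\big(\operatorname{dist}(p_k,C_{v_k})-\operatorname{dist}(p,C_{v_k})\big)^2,$$
and both terms on the right tend to zero.

We have $\theta(p)\ge\|p\|^2$, because $p\in S_v$ whenever $\langle p,v\rangle>\rho$. Also $\operatorname{dist}(p,C_{v_k})\le2$. The choice of $m$ now gives $\langle p,v_k\rangle>\rho$ for large $k$, that is, $p\in S_{v_k}$. It follows that $\operatorname{dist}(p_k,C_{v_k})\to0$. By (2), the set $S_{v_k}$, and hence $C_{v_k}$, lies in the weak* closed convex set $\{q:\|q-p\|_B\le\varepsilon\}$. Thus $\limsup\|p_k-p\|_B\le\varepsilon$. As $n$, $B$ and $\varepsilon$ were arbitrary, $p_k\to p$ in $X^*_\beta$. ∎

### 3.3 Proofs of Corollary 2.7 and Theorem 2.1

A WCG space has an equivalent LUR norm, and there is an injective weak*-to-weak continuous operator $T:X^*\to c_0(\Gamma)$ [5, Chapters VI and VII]. With Day's LUR norm on $c_0(\Gamma)$, the formula $(\|p\|^2+\|Tp\|^2)^{1/2}$ defines a weak*-LUR dual norm. By Theorem 2.6 and the fact quoted after Definition 2.5, both statements follow once we show that a compatible $\beta$ admits a Lipschitz $\beta$-smooth bump.

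Let $F$ be the square of an LUR norm. Applying (a) to $-F$ and $F$ gives a point $x$ and a function $g$, Lipschitz and $\beta$-smooth near $x$, with $g\ge F$ near $x$ and $g(x)=F(x)$. Take a subgradient $p$ of $F$ at $x$. For small $r>0$ and $\|h\|\le r$,
$$G(h):=g(x+h)-g(x)-\langle p,h\rangle\ge2Q_F(x,x+h).$$
Local uniform rotundity gives $\gamma>0$ such that $G(h)\ge\gamma$ for $r/2\le\|h\|\le r$. Choose a smooth real function $\chi$ with $\chi(0)=1$ that vanishes on $[\gamma,\infty)$. Then $\chi\circ G$, extended by zero outside $rB_X$, is the required bump. ∎

### 3.4 Proof of Theorem 2.8

**Lemma 3.2** *If (b) holds for $\partial_\beta$ in every $X^N$, then $\beta$ is canonically compatible.*

*Proof.* Statement (a) is a special case of (d). The proofs of (b) $\Rightarrow$ (c) $\Rightarrow$ (d) $\Rightarrow$ (e) in [17, Sections 3.2–3.4] use only the following properties of the subdifferential (compare the axiomatic treatments in [9, 12]):

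- it is local;
- for a convex function it is contained in the convex subdifferential;
- the components of a subderivative of $f_1(x_1)+f_2(x_2)$ are subderivatives of $f_1$ and $f_2$;
- a subderivative of a function extended by $+\infty$ from a closed subspace restricts to a subderivative of that function.

Each is immediate for $\partial_\beta$ from Definition 2.3. ∎

Now let $\beta=\beta_1\vee\dots\vee\beta_n$, $E=X^N$ and $Z=E^n$. Give $Z$ the bornology $\gamma$ of the sets $B_1^N\times\dots\times B_n^N$ with $B_j\in\beta_j$. A product of the given bumps is a Lipschitz $\gamma$-smooth bump on $Z$, so (b) holds there for $D_\gamma$.

Let $\sigma:Z\to E$ be the sum map. It has norm $\sqrt n$ and an isometric linear section, so $\Lambda(f_1\circ\sigma,\dots,f_M\circ\sigma)=\Lambda(f_1,\dots,f_M)$. Apply (b) to the functions $f_m\circ\sigma$ with tolerance $\varepsilon/\sqrt n$. We obtain $z_m^*\in D_\gamma(f_m\circ\sigma)(z_m)$.

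Since $f_m\circ\sigma$ is invariant under translations in $\ker\sigma$, we have $z_m^*=(x_m^*,\dots,x_m^*)$ for some $x_m^*\in E^*$. If $0\in B_j\in\beta_j$ for all $j$, then
$$(B_1\cup\dots\cup B_n)^N\subset\sigma(B_1^N\times\dots\times B_n^N).$$
Hence $x_m^*\in\partial_\beta f_m(\sigma z_m)$. The points $x_m=\sigma z_m$ and the functionals $x_m^*$ satisfy (1), and Lemma 3.2 finishes the proof. ∎

### 3.5 Proof of Proposition 2.9

From now on $X=C(K)$, and $X^*$ is the space of signed measures on $K$. Enumerate the clopen subsets of $K$ as $O_1,O_2,\dots$. For $s=(s_j)\in K^{\mathbb N}$ define
$$\Phi_s(\mu)=\|\mu\|^2+\sum_{j\ge1}2^{-j}\Big(|\mu|(K\setminus\{s_j\})^2+\mu(O_j)^2\Big),\qquad \psi_s(y)=\max_\mu\big(2\langle\mu,y\rangle-\Phi_s(\mu)\big).$$
The function $\Phi_s$ is strictly convex and weak* lsc, and $\|\mu\|^2\le\Phi_s(\mu)\le3\|\mu\|^2$. So $\psi_s$ is the square of a norm, with $\frac13\|y\|^2\le\psi_s(y)\le\|y\|^2$. The maximum is attained at a unique measure $\mu(s,y)$, and $\|\mu(s,y)\|\le\|y\|$.

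**Lemma 3.3** *Suppose that each $a\in A$ either occurs in $s$ or is not an atom of $\mu=\mu(s,y)$. Then $\mu(s,\cdot)$ is continuous at $y$ as a map into $X^*_{\beta_A}$, and $\psi_s$ is $\beta_A$-differentiable at $y$ with derivative $2\mu$.*

*Proof.* Let $y_k\to y$ and $\mu_k=\mu(s,y_k)$. Then $(\mu_k)$ is a maximizing sequence for $\psi_s(y)$, so $Q_{\Phi_s}(\mu,\mu_k)\to0$. Examining the summands of $\Phi_s$, we find that $\mu_k\to\mu$ weak*, hence uniformly on compact sets. We also find that $\|\mu_k\|\to\|\mu\|$ and $|\mu_k|(K\setminus\{s_j\})\to|\mu|(K\setminus\{s_j\})$ for all $j$.

Let $a\in A$ and write $U_n=U_n(a)$. Put $O=K\setminus\{a\}$ if $a$ occurs in $s$, and $O=K$ otherwise. In both cases $|\mu_k|(O)\to|\mu|(O)$. Since $\liminf_k|\mu_k|(K\setminus U_n)\ge|\mu|(K\setminus U_n)$, we get
$$\limsup_k|\mu_k|(U_n\setminus\{a\})\le|\mu|(O\cap U_n)=|\mu|(U_n\setminus\{a\})=:\gamma_n .$$
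For $n'\ge n$,
$$|(\mu_k-\mu)(U_{n'})|\le|(\mu_k-\mu)(U_n)|+|\mu_k|(U_n\setminus\{a\})+\gamma_n .$$
Thus $\limsup_k\|\mu_k-\mu\|_{B_a}\le2\gamma_n$ for every $n$, and $\gamma_n\to0$. This proves continuity. Differentiability follows as in (5). ∎

If $A$ is countable, let $s$ list all its points. By Lemma 3.3 the norm $\sqrt{\psi_s}$ is $\beta_A$-smooth, so $\beta_A$ is compatible.

Suppose that $A$ is uncountable and $\beta_A$ is compatible. Corollary 2.7 gives a $\beta_A$-LUR dual norm $|\cdot|$. Write $e_a$ for the unit mass at $a$. The uncountable set $\{(a,|e_a|):a\in A\}\subset K\times\mathbb R$ contains one of its accumulation points. So there are $a_k\to a\in A$ with $a_k\ne a$ and $|e_{a_k}|\to|e_a|$. Weak* lower semicontinuity gives $|e_{a_k}+e_a|\to2|e_a|$, whence $\|e_{a_k}-e_a\|_{B_a}\to0$. This is impossible, because that seminorm equals $1$.

Finally, let $A$ contain a Cantor set $P$, and put $\varphi(x)=\max_Px$. Given $x$, let $a\in P$ be a point where the maximum is attained. Since $a$ is not isolated in $P$, for each $t>0$ we have
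$$\varphi(x+th_{a,n})=\varphi(x)+t,\qquad \lim_{n\to\infty}\varphi(x-th_{a,n})=\varphi(x). \tag{6}$$
For the positive, locally Lipschitz function $f=e^{-\varphi}$ this gives
$$\lim_n\big(f(x+th_{a,n})+f(x-th_{a,n})-2f(x)\big)=f(x)(e^{-t}-1).$$
A canonical subderivative at $x$ would bound the left side below by $-o(t)$. Hence $\partial_{\beta_A}f$ is empty everywhere. This contradicts (b) and (c) for $f$, and (a) and (d) for the pair $f,-f$.

For (e), take $S_1=\{\varphi\ge0\}$ and $S_2=\{x:x\le0\}$. Both contain $0$, and $S_1+t\mathbf 1$ misses $S_2$ for all $t>0$. Let $\xi$ be a canonical normal to $S_1$ at $x$. If $\varphi(x)>0$, then $\xi=0$. If $\varphi(x)=0$, choose $a$ as above. Since $S_1$ contains the half-space $\{y:y(a)\ge0\}$, we have $\xi=-\lambda e_a$ with $\lambda\ge0$. By (6), for each $t>0$ the point $x+t(\frac12\mathbf 1-h_{a,n})$ lies in $S_1$ for large $n$. These directions all belong to one member of $\beta_A$, and $\xi$ takes the value $\lambda/2$ on each of them. So $\lambda=0$. Thus $S_1$ has no nonzero normals, and (e) fails. ∎

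### 3.6 Solutions with disjoint exceptional sets

Call $\tau=(N,f_1,\dots,f_M,\varepsilon)$ a *problem* if it satisfies the hypotheses of (b) on $E=X^N$. For $z\in E$ put $\Psi_s(z)=\sum_{n=1}^N\psi_s(z_n)$. By Lemma 3.3 with $A=\emptyset$, this function is Gateaux differentiable, and $\|\nabla\Psi_s(z)\|\le2\|z\|$.

An *$s$-solution* of $\tau$ consists of points $x_m\in E$ and functions
$$g_m(h)=\sum_kc_{m,k}\Psi_s(z_{m,k}+h),\qquad c_{m,k}\ge0,\quad\sum_kc_{m,k}<\infty,\quad\sup_k\|z_{m,k}\|<\infty,$$
with two properties. First, $h\mapsto f_m(x_m+h)+g_m(h)$ attains its minimum at $0$. Second, the points $x_m$ and the functionals $x_m^*=-\nabla g_m(0)$ satisfy (1).

The *exceptional set* of an $s$-solution consists of the points that do not occur in $s$ and are atoms of $\mu(s,y)$ for some coordinate $y$ of some $z_{m,k}$. It is countable. If it misses $A$, then Lemma 3.3 and the summability of the local Lipschitz constants show that each $g_m$ is $\beta_A$-differentiable at $0$. In that case
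$$x_m^*\in\partial_{\beta_A}f_m(x_m),\qquad m=1,\dots,M. \tag{7}$$

**Lemma 3.4** *Every problem has an $s$-solution for every $s\in K^{\mathbb N}$.*

*Proof.* We use the penalization argument of [17, Section 3.1]. On $E^M$ put
$$\Pi(y)=\sum_{m<l}\Psi_s(y_m-y_l),\qquad w_i(y)=\sum_mf_m(y_m)+i\Pi(y),\qquad \lambda_i=\inf w_i .$$
The numbers $\lambda_i$, $i>0$, are finite, nondecreasing and at most $\Lambda$.

Give $E^M$ the norm $\|y\|_s=(\sum_m\Psi_s(y_m))^{1/2}$. The Borwein–Preiss principle [3], in the form [4, Theorem 2.5.3], provides a point $x=(x_1,\dots,x_M)$, points $v_k$ with $\|v_k-x\|_s\le1$, and weights $\nu_k>0$ of sum $1$, such that $w_i(x)<\lambda_i+1/i$ and $x$ minimizes
$$w_i+\frac1i\sum_k\nu_k\|\cdot-v_k\|_s^2 .$$
From $\lambda_{i/2}\le w_i(x)-\frac i2\Pi(x)$ we get $i\Pi(x)\le2(\lambda_i-\lambda_{i/2}+1/i)$. Thus $d=\operatorname{diam}(x_1,\dots,x_M)$ satisfies $id^2\to0$ as $i\to\infty$.

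Fixing all variables but the $m$-th shows that $f_m(x_m+h)+g_m(h)$ is minimal at $h=0$, where
$$g_m(h)=i\sum_{l\ne m}\Psi_s(x_m-x_l+h)+\frac1i\sum_k\nu_k\Psi_s(x_m-v_{k,m}+h).$$
Since $\nabla\Psi_s$ is odd, $\|\sum_mx_m^*\|=O(1/i)$. Moreover $\|x_m^*\|=O(id+1/i)$ and $\sum_m f_m(x_m)<\Lambda+1/i$. So (1) holds for large $i$. ∎

**Lemma 3.5** *Every problem has continuum many solutions, for varying $s$, whose exceptional sets are pairwise disjoint.*

*Proof.* Let $\mathcal T$ be the set of $t\in K^{\mathbb N}$ whose range contains the exceptional set of some $s$-solution, for some $s$.

*1. The set $\mathcal T$ is analytic.* Give $X^*$ its weak* Borel structure, which is standard. The function
$$(a,\mu)\mapsto|\mu|(K\setminus\{a\})=\sup_n|\mu|(K\setminus U_n(a))$$
is jointly lsc for the weak* topology. Hence so is $(s,\mu)\mapsto\Phi_s(\mu)$. By weak* compactness, $(s,y)\mapsto\psi_s(y)$ is upper semicontinuous. The map $\mu(s,y)$ has the Borel graph $\{2\langle\mu,y\rangle-\Phi_s(\mu)=\psi_s(y)\}$, so it is Borel.

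Therefore (1) is a Borel condition on $s$ and the parameters $x_m$, $c_{m,k}$, $z_{m,k}$. The minimum condition is Borel too, since it need only be tested on a countable dense subset of the graph of $f_m$.

All atoms of a measure $\mu$ occur in $s$ or $t$ if and only if
$$\nu=\mu-\sum_j\alpha_je_{s_j}-\sum_j\alpha_j'e_{t_j}$$
is nonatomic for some $\alpha,\alpha'\in\ell_1$. Being nonatomic is the Borel condition $\max_a|\nu(U_n(a))|\to0$. Analytic sets are stable under countable intersections and projections, so the claim follows.

*2. No countable set meets the range of every $t\in\mathcal T$.* Given a countable $S\subset K$, let $s$ list all its points and take an $s$-solution. Its exceptional set misses $S$. List that set in a sequence $t$, filling any remaining places with a point outside $S$.

*3. A perfect family.* Let $z\mapsto t(z)$ be a continuous map of $\mathbb N^{\mathbb N}$ onto $\mathcal T$. Call an open set $O\subset\mathbb N^{\mathbb N}$ *small* if some countable subset of $K$ meets the range of $t(z)$ for all $z\in O$. By second countability, the union of all small open sets is small, as witnessed by a countable set $S_0$. Its complement $Z$ is closed, and it is nonempty by Step 2.

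No coordinate $t_n$ is constant on a nonempty relatively open set $O\cap Z$. Otherwise, adding that constant value to $S_0$ would show that $O$ is small. Consequently $Z$ has no isolated points, and each of the sets
$$\{(z,z')\in Z^2:t_n(z)=t_m(z')\}$$
is closed and nowhere dense. By Mycielski's theorem [11, Theorem 19.1], $Z$ contains a Cantor set such that no pair of its distinct points lies in any of these sets. The corresponding sequences $t(z)$ have pairwise disjoint ranges. ∎

### 3.7 Proof of Theorem 2.2

A separable Banach space carries only $\mathfrak c$ lsc functions, where $\mathfrak c$ is the cardinality of the continuum. We may therefore list all pairs consisting of a problem and a member of $\mathcal I$ as $(\tau_\xi,J_\xi)$, $\xi<\mathfrak c$.

By transfinite recursion, choose a solution of $\tau_\xi$ whose exceptional set $R_\xi$ misses all the earlier ones. This is possible by Lemma 3.5, because the earlier sets contain fewer than $\mathfrak c$ points altogether.

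Since $K$ is homeomorphic to $K\times K$, it can be partitioned into Cantor sets $K_I$ indexed by the subsets $I$ of $\mathbb N$. For each $I\notin\mathcal I$, assign to every $a\in K_I$ a label in $I$ as follows. If $a\in R_\xi$ for some $\xi$, which is then unique, choose the label in $I\setminus J_\xi$. This set is nonempty because $J_\xi\in\mathcal I$ and $\mathcal I$ is hereditary. Otherwise choose any label in $I$. Points of $K_I$ with $I\in\mathcal I$ receive no label.

Let $A_n$ be the set of points labelled $n$, and put $\beta_n=\beta_{A_n}$. For nonempty $I$, the join $\bigvee_{n\in I}\beta_n$ equals $\beta_{A(I)}$, where $A(I)=\bigcup_{n\in I}A_n$.

If $I\notin\mathcal I$, then $A(I)$ contains $K_I$, and Proposition 2.9 gives (ii).

If $I\in\mathcal I$ and $\tau$ is any problem, then $(\tau,I)=(\tau_\xi,J_\xi)$ for some $\xi$. No point of $R_\xi$ has a label in $I$, so $R_\xi$ misses $A(I)$. By (7), the chosen solution satisfies (b) for $\partial_{\beta_{A(I)}}$. Lemma 3.2 now gives (i). ∎
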